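# Generalizing the Kelly Strategy to a Syndicate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A note by Viswanathan [1], prompted by the experiment of Haghani and Dewey [2], finds the best way to bet on a biased coin for a player who also owns fixed extraneous wealth. This note asks what happens when the extraneous wealth is the winnings of the other players. Each of $N$ players bets a separate bankroll on a separate coin, and at the end they divide the total. In a long game, players of relative risk aversion $\gamma\ge1$ should open like a lone player of risk aversion $1+(\gamma-1)/N$. More generally, *the opening bets of a large syndicate converge to the Kelly bet for every utility whose relative risk aversion is bounded and eventually at least 1*, provided $N$ is subexponential in the number of flips. For log utility an explicit rule is asymptotically optimal: *bet as if you knew that you will be the luckiest player*. In a game of any size, this rule gives each member a certainty equivalent within a factor $e$ of that of the best of $N$ Kelly bankrolls, chosen in hindsight. The factor $e$ cannot be improved. Lastly, the rule is extended to all power utilities and calculated in quadratic time, whatever the size of the syndicate.

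## 1 Setup

Each of $N$ players has 1 unit of game wealth and may bet at even odds on $f$ flips of their own coin. All flips are independent, with known probability $p\in(1/2,1)$ of heads. Put $q=1-p$ and $r=p/q$. The players agree on strategies beforehand. During play they see only their own coins, and cannot borrow or transfer money. If their final wealths are $g_1,\dots,g_N$, each receives

$$S=(g_1+\dots+g_N)/N .$$

They maximize $E\,F(S)$, where $F$ is twice continuously differentiable on $(0,\infty)$, with $F'>0$ and $F''<0$. Values at 0 are limits, possibly infinite. Fixed extraneous wealth $w$, as in [1], is included by taking $F(y)=u(w+y)$.

A lone player with constant relative risk aversion $\gamma$ bets the proportion

$$b(\gamma)=\frac{r^{1/\gamma}-1}{r^{1/\gamma}+1},$$

and $b(1)=2p-1$ is the Kelly bet [3]. How much should a member of the syndicate bet?

One might guess $b(\gamma/N)$, since risk tolerances add when a risk is shared [4]. The closest earlier observation I know is a remark of Konczer [5], which attributes risk aversion $1/N$ to players who share capital across $N$ independent casinos. For long games with separate bankrolls, the answer turns out to be $b(\gamma_N)$, where

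$$\gamma_N=\min\Big(\gamma,\ 1+\frac{\gamma-1}{N}\Big). \tag{1}$$

Thus pooling moves cautious players towards Kelly, and in the limit no further. By contrast, a long horizon alone does not justify the Kelly bet, as Samuelson pointed out [6].

Yaari and Solomon [7] and Medo, Pis'mak and Zhang [8] study several coins with money redistributed after every round, which reduces the optimization to one step. Decentralized management with misaligned objectives is studied in [9]. Turnpike theorems [10, 11] show that a lone investor whose utility is asymptotically a power eventually invests according to that power. Our Kelly limit needs no limiting power. The idea that a diversified principal benefits from overconfident agents appears in Heller [12]. Section 4 identifies the right overconfident belief for this game.

## 2 Notation

We allow bets in $[-1,1]$, a negative bet being a bet on tails. The solutions will bet only on heads.

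As in [1], the wealth and bet at a node are determined by the wealths $g^+,g^-$ at its heads and tails children:

$$g=\frac{g^++g^-}{2},\qquad b=\frac{g^+-g^-}{g^++g^-}. \tag{2}$$

A strategy is therefore a choice of $2^f$ nonnegative final wealths with unweighted average 1. Let

$$Q_j=\binom fj2^{-f},\quad P_j=\binom fjp^jq^{f-j},\quad G_j=\sum_{i\le j}P_i,\quad K_j=(2q)^fr^j .$$

For $0\le j\le f$, $K_j=P_j/Q_j$ is the final Kelly wealth after $j$ heads. We keep the definitions of $K_j$ and $G_j=1$ for $j>f$.

Let $H_i$ be player $i$'s number of heads, and $M=\max_iH_i$. The constraint on a strategy reads

$$E[g_i/K_{H_i}]=1. \tag{3}$$

Suppose the final wealth is $x_j$ on every path with $j$ heads. Then $\mu_j=Q_jx_j$ is a probability distribution, which we call the *belief*. Extend it to paths by drawing $j$ from $\mu$ and placing the heads at random. The wealth at a node of depth $n$ is $2^n\mu(\text{node})$, so by (2)

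$$b=2\mu(\text{next flip is heads}\mid\text{node})-1,\qquad b_{\rm first}=\frac2f\sum_j j\mu_j-1. \tag{4}$$

That is, the player bets Kelly under the belief $\mu$. If $x$ is nondecreasing, all bets are nonnegative.

Write $V=F^{-1}(\max E\,F(S))$ for the optimal certainty equivalent, and $\mathrm{KL}(t,p)=t\log\frac tp+(1-t)\log\frac{1-t}{1-p}$. In limits as $f\to\infty$, both $p$ and $F$ are fixed.

## 3 Optimality conditions

An optimum exists by compactness and upper semicontinuity. The optimal $S$ is unique by strict concavity. It determines each $g_i$, because the unweighted average of $NS$ over the other players' paths is $g_i+N-1$.

The problem is unchanged if we permute the players, or the flips of any one player. By uniqueness, $g_i=x_{H_i}$ for a single vector $x$.

Let $W=g_2+\dots+g_N$, which is player 1's extraneous wealth, and put

$$\Phi(y)=E\,F'\big((y+W)/N\big).$$

Suppose $x_j>0$, and move a little of player 1's belief from $j$ to $k$. Expected utility changes at the rate $[K_k\Phi(x_k)-K_j\Phi(x_j)]/N$, which cannot be positive. So there is $\nu\in(0,\infty)$ such that

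$$K_j\Phi(x_j)\le\nu\ \text{ for all }j,\quad\text{with equality if }x_j>0. \tag{5}$$

If $x_j>0$ and $k>j$, then $\Phi(x_k)<\Phi(x_j)$, so $x_k>x_j$. In particular $x$ is nondecreasing.

These are the KKT conditions of [1], except that the extraneous wealth is now random and its law depends on the solution.

## 4 Solution for log utility

Let $F=\log$. Our benchmark is the certainty equivalent of the best Kelly bankroll in hindsight,

$$\Lambda=\exp E\log K_M .$$

The *luckiest-player strategy* takes the law of $M$ as its belief:

$$\hat\mu_j=G_j^N-G_{j-1}^N .$$

Let $\hat V$ be the certainty equivalent when everyone uses it, and $\hat b=2E[M]/f-1$ its first bet. The law $\hat\mu$, its representation by uniform variables below, and the constant $\log N-1+1/N$ are familiar from best-of-$N$ sampling [13].

**Lower bound.** Take independent uniform variables $U_i$ on $(0,1)$, with $H_i=j$ when $G_{j-1}<U_i\le G_j$. Let $U=\max_iU_i$ and

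$$\tilde g_i=K_{H_i}\,NU_i^{N-1}.$$

Given the head counts, $\tilde g_i$ has mean $\hat\mu_{H_i}/Q_{H_i}$, the final wealth of our strategy. Apply conditional Jensen, and then discard all but the largest $\tilde g_i$:

$$\log\hat V\ge E\log\Big(\frac1N\sum_i\tilde g_i\Big)\ge E\log\big(K_MU^{N-1}\big)=\log\Lambda-\Big(1-\frac1N\Big). \tag{6}$$

**The exact optimum.** Every optimal $x_j$ is positive, since otherwise $S=0$ has positive probability. Multiplying (5) by $\mu_j$ and summing gives $\nu=E[g_1/S]=1$. Hence

$$\frac{x_j}{K_j}=\frac{\mu_j}{P_j}=N\,E\frac{x_j}{x_j+W}. \tag{7}$$

For $N\ge2$ the right side increases strictly with $j$, so $x_{j+1}>rx_j$. By (2), $g^+>rg^->0$ at every node. Every bet therefore lies strictly between $2p-1$ and 1.

At the end of the game, choose a player $J$ with probability proportional to final wealth. Equation (7) says that $\mu$ is the law of $H_J$. By Jensen and (3),

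$$E\log\frac{S}{K_{H_J}}\le\log E\sum_i\frac{g_i}{NS}\cdot\frac{S}{K_{H_i}}=0 .$$

Together with (6), this gives

$$\log\Lambda-(1-1/N)\le\log V\le E\log K_{H_J}\le\log\Lambda. \tag{8}$$

Since $\log K_j$ is linear in $j$ with slope $\log r$, we get $0\le E[M]-E[H_J]\le(1-1/N)/\log r$. By (4), this locates the optimal first bet.

**A sharper upper bound.** Define

$$\psi_m=\sum_{j\ge m}\big(K_j^{-1}-K_{j+1}^{-1}\big)G_j^{1-N},\qquad Y=\psi_M .$$

Given player $i$'s flips, the event $M\le j$ has probability $G_j^{N-1}\mathbf 1_{H_i\le j}$. So $Y$ has conditional mean $1/K_{H_i}$, and (3) gives

$$E[YS]=1\quad\text{for all strategies.} \tag{9}$$

Let $T$ be independent of everything else, with $\Pr(T=n)=(1-1/r)r^{-n}$ for $n\ge0$. Then $\psi_m=K_m^{-1}E\,G_{m+T}^{1-N}$. Two uses of Jensen give

$$\log V\le-E\log Y\le\log\Lambda+(1-1/N)\,E\log G_{M+T}^N .$$

Put $\delta=\max_j\Pr(M=j)$ and $\eta=\delta\,E[T+1]=\delta p/(2p-1)$. The variable $U^N$ is uniform and exceeds $G_{M-1}^N$, so

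$$G_{M+T}^N\le\min\big(1,\ U^N+(T+1)\delta\big).$$

The logarithm of the right side is concave in $T$. When $\eta\le1$, its mean is therefore at most $\int_\eta^1\log u\,du$, and

$$\log V\le\log\Lambda-(1-1/N)\big(1-\eta\log(e/\eta)\big). \tag{10}$$

We claim that $\delta\to0$ if $f\to\infty$ with $\log N=o(f)$. Choose $\varepsilon\to0$ with $Ne^{-2\varepsilon^2f}\to0$. For $j>(p+\varepsilon)f$, Hoeffding's inequality gives $\Pr(M=j)\le Ne^{-2\varepsilon^2f}$. For the other $j$, use $N(1-G_j)G_j^{N-1}\le1$ to get

$$\Pr(M=j)\le NP_jG_j^{N-1}\le P_j/(1-G_j).$$

For any fixed $c$, we have $P_{i+1}/P_i=r(f-i)/(i+1)\ge1-o(1)$ uniformly for $i\le(p+\varepsilon)f+c$. So $(1-G_j)/P_j\ge c-o(1)$ uniformly in these $j$, which proves the claim. We have shown the following.

**Theorem 1.** *For log utility and all $N,f,p$, the optimal value $V$ and first bet $b^*$ satisfy*

$$e^{-(1-1/N)}\Lambda\le\hat V\le V\le\Lambda,\qquad 0\le\hat b-b^*\le\frac{2(1-1/N)}{f\log r}.$$

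*If $N\ge2$, every optimal bet exceeds the Kelly bet. If $f\to\infty$ with $\log N=o(f)$, then $V\sim\hat V\sim e^{-(1-1/N)}\Lambda$.*

Both constants in the value bound are sharp. For the upper one, let $p\downarrow1/2$ with $f$ fixed, so that $\Lambda\to1$ while $V\ge1$.

## 5 Example

Take $p=0.6$, $N=61$ and $f=300$, roughly the size of the experiment in [2], and ignore its cap on winnings. The normal approximation gives $E[M]\approx199.7$, so $\hat b\approx0.33$. By Theorem 1 the optimal first bet is less than $0.017$ below $\hat b$. The Kelly bet is $0.20$.

If everyone bets Kelly, then $S=(K_M/N)\sum_ir^{H_i-M}$. For fixed $N$ the sum lies in $[1,N]$, and it tends to 1 in probability as $f\to\infty$, by the central limit theorem. The certainty equivalent is then asymptotic to $\Lambda/N$. So optimal play beats Kelly play by the limiting factor

$$Ne^{-(1-1/N)},$$

which is $1.21$ for two players and $22.8$ for 61.

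Finally, suppose $(\log N)/f\to\alpha>0$. Stirling's formula gives $P_j=e^{-f\,\mathrm{KL}(j/f,p)+O(\log f)}$. So $M/f$ tends in probability to the largest $t_\alpha\in[p,1]$ with $\mathrm{KL}(t_\alpha,p)\le\alpha$. Theorem 1 gives

$$b^*\to2t_\alpha-1>2p-1. \tag{11}$$

The limit is the whole bankroll exactly when $\alpha\ge\log(1/p)$.

## 6 Optimal bets for more general utility functions

Let $R(y)=-yF''(y)/F'(y)$ be the relative risk aversion. Assume that $R\le L$ on $(0,\infty)$ for some constant $L$, and that

$$\gamma=\liminf_{y\to\infty}R(y)>0.$$

Put $\Gamma=\limsup_{y\to\infty}R(y)$, and define $\gamma_N,\Gamma_N$ by (1).

Let $f\to\infty$ with $\log N=o(f)$. Passing to subsequences, we may assume that $N$ is constant or tends to infinity. In the second case, read $\gamma_N,\Gamma_N$ below as their limits $\min(\gamma,1)$ and $\min(\Gamma,1)$. We will find where the optimal belief concentrates.

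**Replacing the sum by the maximum.** The bound on $R$ gives

$$F'(y)\le c^LF'(cy)\quad\text{for }c\ge1. \tag{12}$$

Since $x_M/N\le S\le x_M$, we have $F'(x_M)\le F'(S)\le N^LF'(x_M)$. Put

$$a_k=K_kG_k^{N-1}F'(x_k).$$

Restricting the expectation in (5) to the event that no other player has more than $k$ heads shows that $a_k\le\nu$ for every $k$. If $x_j>0$, equality in (5) gives

$$\nu\le N^LK_j\sum_{k=j}^fG_k^{N-1}F'(x_k)=N^L\sum_{k=j}^fr^{j-k}a_k .$$

Some $k\ge j$ therefore has $r^{j-k}a_k\ge\nu/((f+1)N^L)$. As every $a_l$ is at most $\nu$, this $k$ satisfies

$$k-j=o(f),\qquad a_k\ge e^{-o(f)}a_l\ \text{ for all }l. \tag{13}$$

**Comparing head counts.** Consider any subsequence of games, with indices $j$ such that $\mu_j\ge f^{-2}$ and $j/f\to t$. Choose $k$ as in (13). Fix $t'\in[0,1]$ and let $l=\lfloor t'f\rfloor$. With $D(t)=\mathrm{KL}(t,1/2)$, Stirling's formula gives

$$x_k\ge x_j=\mu_j/Q_j\ge e^{fD(t)-o(f)},\qquad x_l\le1/Q_l=e^{fD(t')+o(f)}.$$

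Insert these in (13), use (12) to absorb the errors, take logarithms and divide by $f$. The result is

$$\int_{D(t)}^{D(t')}R(e^{fu})\,du\ \ge\ (t'-t)\log r+\frac{N-1}f\log\frac{G_l}{G_k}-o(1). \tag{14}$$

If $t<1/2$, the choice $t'=1-t$ gives $0\ge(1-2t)\log r$, which is false. So $t\ge1/2$. Put $\ell=D'(t)=\log\frac t{1-t}\in[0,\infty]$.

We use two facts to take limits in (14).

- For fixed $0\le v\le v'$, the integral $\int_v^{v'}R(e^{fu})\,du$ lies between $\gamma(v'-v)-o(1)$ and $\Gamma(v'-v)+o(1)$.
- We have $G_k=e^{-fI(t)+o(f)}$ and $G_l=e^{-fI(t')+o(f)}$, where $I(t)=\mathrm{KL}(\min(t,p),p)$. Its derivative is $I'(t)=-(\log r-\ell)^+$.

Suppose $t<1$ and take $t'>t$. Then $G_l\ge G_k$ eventually, so (14) stays true with $N$ replaced by any fixed positive integer $n\le N$. Let $f\to\infty$, divide by $t'-t$, and let $t'\downarrow t$:

$$\Gamma\ell\ge\log r+(n-1)(\log r-\ell)^+ .$$

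This implies both $\Gamma\ell\ge\log r$ and $(\Gamma+n-1)\ell\ge n\log r$. Taking $n=N$, or letting $n\to\infty$, gives $\ell\ge(\log r)/\Gamma_N$. That bound is trivial if $t=1$. In particular $t>1/2$.

Now take $t'\in(1/2,t)$. If $N$ is constant, the same steps with $t'\uparrow t$ give

$$\gamma\ell\le\log r+(N-1)(\log r-\ell)^+ .$$

So either $\gamma\ell\le\log r$ or $(\gamma+N-1)\ell\le N\log r$. In both cases $\ell\le(\log r)/\gamma_N$.

If $N\to\infty$ and $t\le p$, this last bound holds because $\ell\le\log r$ and $\gamma_N\le1$. If $N\to\infty$ and $t>p$, take $t'\in(p,t)$. Then $N(1-G_l)\to0$, so the term of (14) containing $N$ tends to zero. Letting $t'\uparrow t$ gives $\gamma\ell\le\log r$, and the bound holds again.

Since $2t-1=\tanh(\ell/2)$, we have in every case

$$b(\Gamma_N)\le2t-1\le b(\gamma_N). \tag{15}$$

**From beliefs to bets.** The indices with $\mu_j<f^{-2}$ have total mass $o(1)$. So under $\mu$, the distance from $j/f$ to the interval of $t$ defined by (15) tends to zero in probability. This interval is a compact subset of $(0,1)$.

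A fixed node with $h$ heads and $h'$ tails has $\mu$-probability

$$\sum_j\mu_j(j/f)^h(1-j/f)^{h'}+O(1/f),$$

which is therefore bounded away from zero. Its heads child has the same formula with an extra factor $j/f$. The ratio is within $o(1)$ of a weighted average of points in the interval, and (4) gives the following.

**Theorem 2.** *Let the relative risk aversion be bounded, with lower limit $\gamma>0$ and upper limit $\Gamma$ at infinity. If $f\to\infty$ with $\log N=o(f)$, the optimal bet $b^*$ at any fixed node satisfies*

$$b(\Gamma_N)-o(1)\le b^*\le b(\gamma_N)+o(1).$$

*In particular, if $\gamma=\Gamma$ then $b^*-b(\gamma_N)\to0$. If $\gamma\ge1$ and $N\to\infty$ then $b^*\to2p-1$, whatever the value of $\Gamma$.*

The Kelly limit fails for power utilities with $\gamma<1$, by the theorem itself. It also fails for exponentially large $N$, by (11).

Formula (1) has a simple interpretation. The pool is poor only if all $N$ players are unlucky, so the exponent of bad luck is multiplied by $N$. The pool is rich if any one player is lucky, so the exponent of good luck is unchanged. For $p=0.6$ the limiting bets are:

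| | $N=1$ | $N=2$ | $N=10$ | $N=61$ | $N\to\infty$ |
|---|---|---|---|---|---|
| $\gamma=1/2$ | 0.385 | 0.385 | 0.385 | 0.385 | 0.385 |
| $\gamma=3$ | 0.067 | 0.101 | 0.167 | 0.194 | 0.200 |
| $\gamma=10$ | 0.020 | 0.037 | 0.106 | 0.175 | 0.200 |

## 7 An explicit strategy for power utility

Let $F(y)=y^{1-\gamma}/(1-\gamma)$ with $\gamma>0$ and $\gamma\ne1$. Put $s=1-1/\gamma$ and $\beta=1+(N-1)/\gamma$. Define

$$A=\sum_{j=0}^fK_j^{-s}\big(G_j^\beta-G_{j-1}^\beta\big),\qquad \hat\mu_j=\frac{K_j^{-s}\big(G_j^\beta-G_{j-1}^\beta\big)}{A},\qquad\Lambda=A^{-1/s}. \tag{16}$$

So $\Lambda$ is a power mean of the best of "$\beta$" Kelly bankrolls. Again $\hat V$ is the certainty equivalent when everyone uses $\hat\mu$.

**Lower bound.** Repeat (6) with $\tilde g_i=K_{H_i}^{1/\gamma}\beta U_i^{\beta-1}/A$. Its conditional mean is $\hat\mu_{H_i}/Q_{H_i}$, which increases with $H_i$. The density of $U$ is $Nu^{N-1}$, and $(\beta-1)(1-\gamma)+N-1=\beta-1$. Hence

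$$E\big(\max_i\tilde g_i/N\big)^{1-\gamma}=(NA/\beta)^\gamma,\qquad\text{so}\qquad\hat V\ge(\beta/N)^{1/s}\Lambda. \tag{17}$$

**Upper bound.** We use the standard Hölder duality bound (see [14]). If $Y'>0$ and $E[Y'S]\le1$, then $(E\,S^{1-\gamma})^{1/(1-\gamma)}\le(E\,Y'^s)^{-1/s}$.

If $\gamma<1$, take $Y'=1/K_M$, which is allowed by (3). Here $s<0$ and $\beta\ge N$, so stochastic ordering gives

$$V^{-s}\le E\,K_M^{-s}\le A. \tag{18}$$

If $\gamma>1$, take $Y'=Y$ from (9). Here $0<s<1$. We have

$$\psi_j-\psi_{j+1}=(K_j^{-1}-K_{j+1}^{-1})G_j^{1-N},\qquad\psi_{j+1}\le K_{j+1}^{-1}G_j^{1-N}.$$

Increments of the concave function $y^s$ decrease, and $N-s(N-1)=\beta$. Summation by parts therefore gives

$$E\,Y^s=\sum_{j\ge0}(\psi_j^s-\psi_{j+1}^s)G_j^N\ge\sum_{j\ge0}(K_j^{-s}-K_{j+1}^{-s})G_j^\beta=A .$$

In both cases $V\le\Lambda$. We now fix $N$, let $f\to\infty$, and show that $\hat V\sim V$.

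**Long games with $\gamma<1$.** By (17) and (18),

$$N\sum_jP_jK_j^{-s}G_{j-1}^{\beta-1}\le\hat V^{-s}\le V^{-s}\le N\sum_jP_jK_j^{-s}.$$

The weights $P_jK_j^{-s}$ are proportional to a binomial law with odds $r^{1/\gamma}>r$. Under that law $G_{j-1}\to1$ in probability, so the ratio of the two outer expressions tends to 1.

**Long games with $\gamma>1$.** Put

$$\rho=\gamma-1,\qquad\lambda=r^{1/\gamma_N},\qquad\tau=\lambda/r=\lambda^{-\rho/N}<1,\qquad\theta=\lambda/(1+\lambda).$$

Let $B_j$ be the binomial $(f,\theta)$ probabilities, zero outside $0\le j\le f$, and put $\Sigma=\sum_jB_j^\beta$. Call $m$ *central* if $|m-\theta f|\le f^{2/3}$. For each fixed integer $c$, we have $B_{m-c}/B_m\to1$ uniformly over central $m$. By Hoeffding's inequality, the sum of $B_{m-c}^\beta$ over the other $m$ is $o(\Sigma)$.

The ratio $B_j/Q_j$ is proportional to $\lambda^j$, and $P_j/B_j$ is proportional to $\tau^{-j}$. Normalizing gives

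$$P_j=B_j\Big(\frac{B_j}{z^fQ_j}\Big)^{\rho/N},\qquad z=2\big(\theta^{\gamma_N}+(1-\theta)^{\gamma_N}\big)^{N/\rho}.$$

Suppose everyone uses a positive belief $\mu$, and write $h_j=\mu_j/B_j$. Write the head counts as $m-d_1,\dots,m-d_N$, where $d\in\mathbb Z_{\ge0}^N$ has minimum entry 0. Put $|d|=\sum_id_i$ and

$$c_d=\tau^{|d|}\Big(\sum_i\lambda^{-d_i}\Big)^{-\rho},\qquad\Pi_{m,d}=\prod_iB_{m-d_i},\qquad\bar h_{m,d}=\frac{\sum_i\lambda^{-d_i}h_{m-d_i}}{\sum_i\lambda^{-d_i}} .$$

Substitution gives the identity

$$E\,S^{-\rho}=(N/z^f)^\rho\sum_dc_dX_d,\qquad X_d=\sum_m\Pi_{m,d}\,\bar h_{m,d}^{-\rho}, \tag{19}$$

where $m$ runs over the values with $\Pi_{m,d}>0$. Since $c_d\le\tau^{|d|}$, the sum $\kappa=\sum_dc_d$ is finite.

*A bound for every belief.* Fix $d$ and let $\underline B_m=\min_iB_{m-d_i}$. Since $\sum_jB_jh_j=1$, we have $\sum_m\underline B_m\bar h_{m,d}\le1$. Also $\beta=(N+\rho)/\gamma$. Hölder's inequality gives

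$$(1-o(1))\Sigma=\sum_m\underline B_m^\beta\le\Big(\sum_m\underline B_m^N\bar h_{m,d}^{-\rho}\Big)^{1/\gamma}\Big(\sum_m\underline B_m\bar h_{m,d}\Big)^{\rho/\gamma}\le X_d^{1/\gamma}.$$

By Fatou's lemma, the optimal belief has $\sum_dc_dX_d\ge(\kappa-o(1))\Sigma^\gamma$.

*The belief $\hat\mu$ attains it.* Let $C_j=\sum_{i\le j}\tau^{j-i}B_i$, so that $C_j=B_j+\tau C_{j-1}$. Then $G_j\propto\tau^{-j}C_j$ and $K_j^{-s}\propto\tau^{\beta j}$. Hence $\hat\mu_j$ is proportional to

$$\Delta_j=(B_j+\tau C_{j-1})^\beta-(\tau C_{j-1})^\beta .$$

Put $\omega=(1-\tau^\beta)(1-\tau)^{-\beta}$. By Minkowski's inequality,

$$\sum_{j\ge0}\Delta_j=(1-\tau^\beta)\sum_{j\ge0}C_j^\beta\le\omega\Sigma .$$

Within a fixed distance of the central range, $C_{j-1}\ge(1-o(1))B_j/(1-\tau)$. As $\Delta_j$ is nondecreasing in $C_{j-1}$, this gives $\Delta_j\ge(1-o(1))\omega B_j^\beta$, and so $h_j\ge(1-o(1))B_j^{\beta-1}/\Sigma$. Since $N-\rho(\beta-1)=\beta$, the central $m$ contribute at most $(1+o(1))\Sigma^\gamma$ to each fixed $X_d$.

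For all $j$ we have $\Delta_j\ge B_jC_j^{\beta-1}$, so $h_j\ge C_j^{\beta-1}/(\omega\Sigma)$. Some $d_i$ is zero, so $\bar h_{m,d}\ge h_m/N$. Also $C_m\ge\tau^{d_i}B_{m-d_i}$ for each $i$, so $C_m^N\ge\tau^{|d|}\Pi_{m,d}$. Combining these three bounds, and then using AM–GM,

$$c_d\,\Pi_{m,d}\,\bar h_{m,d}^{-\rho}\le(N\omega\Sigma)^\rho\big(\tau^{|d|}\Pi_{m,d}\big)^{\beta/N}\le(N\omega\Sigma)^\rho\,\tau^{|d|\beta/N}\,\frac1N\sum_iB_{m-d_i}^\beta .$$

So the noncentral $m$ contribute $o(\Sigma^\gamma)$ to each fixed $X_d$. Moreover $c_dX_d/\Sigma^\gamma\le(N\omega)^\rho\tau^{|d|\beta/N}$, which is summable in $d$. Dominated convergence gives $\sum_dc_dX_d\le(\kappa+o(1))\Sigma^\gamma$.

By (19), both $V$ and $\hat V$ are asymptotic to $(z^f/N)(\kappa\Sigma^\gamma)^{-1/\rho}$. By the local limit theorem, $\Sigma$ is asymptotic to a constant times $f^{-(\beta-1)/2}$. This completes the proof of the following.

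**Theorem 3.** *For power utility and all $N,f,p$, the strategy (16) satisfies*

$$\Big(\frac{N+\gamma-1}{N\gamma}\Big)^{\gamma/(\gamma-1)}\Lambda\le\hat V\le V\le\Lambda .$$

*In particular $V/\hat V\le\gamma^{\gamma/(\gamma-1)}$. For fixed $N$, $V/\hat V\to1$ as $f\to\infty$. If also $\gamma>1$, then $V\sim C\,f^{(N-1)/(2(\gamma-1))}z^f$ for a constant $C=C(N,\gamma,p)>0$.*

## 8 Calculating the strategy

The joint game has $2^{Nf}$ outcomes, but $\hat\mu$ needs only the $f+1$ binomial distribution values $G_j$. The final wealths $\hat\mu_j/Q_j$, the benchmark $\Lambda$ and the first bet therefore take $O(f)$ arithmetic operations, powers and logarithms.

The recombining tree of [1] then gives every bet from (2) in $O(f^2)$ operations. The number of players enters only as an exponent, so it does not affect these counts.

## 9 Conclusion

When a player's extraneous wealth is other players' winnings, the optimal bets still depend only on the head count. Their long-run size, however, changes in a way that fixed extraneous wealth cannot produce. Risk aversion in excess of 1 is divided by $N$, so large syndicates with very different preferences agree on the Kelly bet. The same model describes a firm whose desks have separate capital and independent risks.

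Like other turnpike theorems, Theorem 2 concerns fixed nodes as the horizon recedes, and does not describe bets near the end of the game. The explicit strategy covers the whole game, but is only asymptotically optimal. For $\gamma\ne1$, I have proved this only with $N$ fixed, although the constant-factor guarantee holds for every $N$. The best strategy for players who can watch each other's coins is left open.
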